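# ASYMPTOTIC UNIVERSALITY OF UNIFORM BANDS FOR QUANTILE FRONTIERS

Claude

*Autonomous unpublished manuscript*

The confidence bands of Horváth, Horváth, and Zhou (2008, *Econometric Theory* 24, 1607–1627) are distribution-free at a single input level. Uniformly in the inputs they require trimming and the bootstrap. We prove that the upper tail of the largest standardized deviation is asymptotically the same as if the output were independent of the inputs. We assume continuous marginals and one condition on the inputs alone, which holds for every single input and every log-concave input vector. Replacing the outputs by uniform random numbers then calibrates a band with asymptotically exact coverage for all input levels and all quantile orders, without trimming. If the inputs have a positive continuous copula density, we also obtain an explicit Gumbel limit.

## 1. INTRODUCTION

A firm uses inputs $X\in R^p$ to produce an output $Y$. In the approach of Cazals, Florens, and Simar (2002) and Aragon, Daouia, and Thomas-Agnan (2005), a firm operating at level $x$ is compared with its peers, the firms with $X\le x$. Inequalities, minima, and maxima of vectors are coordinatewise. Let

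$$F^*(x)=P(X\le x),\qquad \mathcal X=\{x:F^*(x)>0\},\qquad F_x(y)=P(Y\le y\mid X\le x).$$

The quantile frontier of order $t$ is $F_x^{-1}(t)=\inf\{y:F_x(y)\ge t\}$. Given independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$, let $N_x$ be the number of $X_i\le x$, and let $F_{n,x}$ be the empirical distribution function of the corresponding outputs.

Horváth, Horváth, and Zhou (2008) adapted a method of Csörgő and Révész (1984) to obtain bands for $F_x^{-1}(t)$ without density estimation. For fixed $x$ their critical values come from a Brownian bridge. For uniformity in $x$ they require $F^*(x)$ to stay away from zero. The relevant limit is then the centered Gaussian process $L_x(t)$ with the same covariances as

$$I\{X\le x\}\big(I\{Y\le F_x^{-1}(t)\}-t\big)/F^*(x).$$

These covariances involve the whole unknown joint distribution, so they turn to the bootstrap.

We show that the way in which $Y$ depends on $X$ disappears from the upper tail of

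$$T_n(A)=\sup_{x\in A}\sup_y N_x^{1/2}|F_{n,x}(y)-F_x(y)|,\qquad A\subseteq\mathcal X.$$

Terms with $N_x=0$ are zero. Let $T_n^\circ(A)$ be the same statistic in the *independent model*, where the inputs are unchanged and the outputs are uniform on $[0,1]$ and independent of them. We write $T_n$ and $T_n^\circ$ when $A=\mathcal X$.

We assume that

$$Y\text{ and each coordinate of }X\text{ have continuous distribution functions}\tag{1.1}$$

and that, for some $\kappa\ge1$,

$$P\{F^*(X\vee w)\le(1+r)F^*(w)\}\le(1+\kappa r)F^*(w)\quad\text{for all }w\in\mathcal X,\ 0<r<1/\kappa.\tag{1.2}$$

Condition (1.2) says that the union of all slight enlargements of a peer group is still a slight enlargement. It is a local capacity condition of the kind used by Alexander (1987). We show in Section 3 that it holds if $p=1$ or if $X$ is log-concave. Apart from (1.1), the conditional distribution of $Y$ is arbitrary.

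**THEOREM 1.1.** *Assume (1.1) and (1.2), and let $\gamma=1/(200(p+1))$. There are $C$ and $\lambda_0$, depending only on $p$ and $\kappa$, with the following property. Let $\lambda\ge\lambda_0$. If $A=\mathcal X$ and $\lambda^4\le n$, or if $A$ is a nonempty Borel set and $\lambda^4\le n\inf_AF^*$, then*

$$\left|\frac{P(T_n(A)>\lambda)}{P(T_n^\circ(A)>\lambda)}-1\right|\le C\lambda^{-\gamma}\tag{1.3}$$

*and*

$$\operatorname{var}P(T_n^\circ(A)>\lambda\mid X_1,\dots,X_n)\le C\lambda^{-\gamma}.\tag{1.4}$$

The reason for (1.3) is that large deviations occur near the median. There $|I\{Y\le y\}-F_x(y)|$ is close to $1/2$ whatever the value of $Y$. So if $x$ moves while $y$ is held fixed, the firms entering or leaving the peer group contribute a variance that does not depend on their outputs.

Explicit formulas are available if

$$\text{the copula of }X\text{ has a positive continuous density on }[0,1]^p.\tag{1.5}$$

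This is no restriction when $p=1$, and it implies (1.2). Put

$$T(A)=\sup_{x\in A}\sup_{0<t<1}(F^*(x))^{1/2}|L_x(t)|,$$

and define $T^\circ(A)$ likewise in the independent model.

**THEOREM 1.2.** *Assume (1.1) and (1.2). If $A$ is a nonempty Borel set with $\inf_AF^*>0$, then*

$$P(T(A)>\lambda)\sim P(T^\circ(A)>\lambda)\qquad(\lambda\to\infty).$$

*If also (1.5) holds, the inputs are scaled to have uniform marginals, and $A\subset(0,1]^p$ is a compact rectangle of positive volume, then*

$$P(T(A)>\lambda)\sim2(2\lambda^2)^pe^{-2\lambda^2}\int_A\prod_{i=1}^p\frac{\partial\log F^*(x)}{\partial x_i}\,dx.\tag{1.6}$$

The joint empirical distribution function behaves differently. Adler and Brown (1986) found the order of the tail of its limiting supremum. The leading constant, obtained under smoothness conditions by Chan and Lai (2006) and Bai and Kalaj (2018), depends on the joint distribution. The approximations of Chernozhukov, Chetverikov, and Kato (2014) permit peer groups as small as a power of $\log n$, but their Gaussian process also depends on the joint distribution. Theorem 1.1 includes peer groups of every size.

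Section 2 gives the confidence bands and Section 3 gives examples. The proofs are in Sections 4 and 5.

## 2. CONFIDENCE BANDS FOR $F_x^{-1}(t)$

We use the fixed-$x$ band of Horváth et al. (2008, Cor. 2.3) at all input levels at once:

$$F_{n,x}^{-1}(t-cN_x^{-1/2})\le F_x^{-1}(t)<F_{n,x}^{-1}(t+cN_x^{-1/2})\quad\text{for all }x\in\mathcal X,\ 0<t<1.\tag{2.1}$$

Here $F_{n,x}^{-1}(u)=-\infty$ for $u\le0$ and $F_{n,x}^{-1}(u)=\infty$ for $u>1$. The band is the whole line if $N_x=0$.

Fix $0<\alpha<1$, and let $\hat c_n$ be the $1-\alpha$ quantile of $T_n^\circ$ given $X_1,\dots,X_n$. It is simulated by attaching uniform random numbers to the observed inputs. The observed outputs are not used.

**THEOREM 2.1.** *For every fixed $\kappa$,*

$$\lim_{n\to\infty}P\big((2.1)\text{ holds with }c=\hat c_n\big)=1-\alpha,$$

*uniformly over all distributions satisfying (1.1) and (1.2).*

Thus removing the trimming also removes the need to learn the joint distribution. The proof likewise gives simultaneous intervals $F_{n,x}(y)\pm\hat c_nN_x^{-1/2}$ for the ranks $F_x(y)$ of all production plans among their peers.

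The next result is of the type introduced by Darling and Erdős (1956). Let

$$a_n=p\log\log n+p\log\log\log n+\log(2p^p/p!).$$

**THEOREM 2.2.** *If (1.1) and (1.5) hold, then for every real $z$,*

$$\lim_{n\to\infty}P(2T_n^2-a_n\le z)=\exp(-e^{-z}).$$

*Hence (2.1) has asymptotic coverage $1-\alpha$ when $2c^2=a_n-\log(-\log(1-\alpha))$.*

**Remark 2.1.** Our error bounds decrease slowly, and we make no numerical claim for small samples. The coverage is unconditional: it cannot in general hold given the inputs, because $Y$ may be a function of $X$. For $t$ close to 1 the upper limit in (2.1) is infinite, so the band does not bound the full frontier from above.

## 3. EXAMPLES

A distribution $\mu$ is log-concave if $\mu(uG+(1-u)G')\ge\mu(G)^u\mu(G')^{1-u}$ for convex sets $G,G'$ and $0<u<1$. This holds if $\mu$ has a log-concave density (Prékopa, 1973), and it is preserved by linear maps.

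**PROPOSITION 3.1.** *Every log-concave distribution with continuous marginals satisfies (1.2), with $\kappa$ depending only on $p$. Condition (1.2) depends only on the copula. It is preserved, with a new $\kappa$, by a change of measure whose density is bounded away from zero and infinity.*

So Theorems 1.1 and 2.1 apply to independent inputs, to lognormal inputs with any correlations, and to uniform inputs on a convex body.

If $p=1$, then $T_n^\circ$ has the distribution of $\max_{k\le n}k^{1/2}D_k$, where $D_k$ is the Kolmogorov distance of the first $k$ terms of a uniform sample. One table therefore serves, asymptotically, for all distributions with continuous marginals. This includes both simulation designs of Horváth et al. (2008).

If $Z$ is a vector of environmental variables and $(X,Z)$ has a log-concave density, we may use $(X,Z,-Z)$ as the input vector. The band then covers the quantiles of $Y$ given $X\le x$ and $z\le Z\le z'$, simultaneously over all locations and widths of the window.

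It is essential that the supremum be taken over $t$. Let $p=1$, let $X$ be uniform, and consider only the median. The process $2x^{1/2}L_x(1/2)$ is stationary in $\log x$, with correlation $e^{-|u|/2}$ at lag $u$ in the independent model. If $Y=X$, the correlation is $(2-e^{|u|})e^{-|u|/2}=1-\frac32|u|+o(u)$ for small $u$. By Pickands (1969), the tail of its supremum over a fixed compact interval is asymptotically three times as large in the second case.

## 4. PROOF OF THEOREM 1.1

We divide the index set into small cells, as in Pickands (1969). In each cell we use a change of measure in the manner of Siegmund and Yakir (2000), and Lindeberg's method with a smooth maximum (Chatterjee, 2005). The random radius used to separate the cells follows Calinescu, Karloff, and Rabani (2005). Lemma 4.7 plays the role of the normal comparison inequality of Berman (1964).

We may assume that the inputs have uniform marginals. Constants $C,c>0$, and those in $O(\cdot)$, depend only on $p$ and $\kappa$, and $\lambda$ is large. Let $\mu$ be the law of $X$, $Q_x=\{z:z\le x\}$, $k_x=nF^*(x)$, and

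$$d(x,z)=\frac{\mu(Q_x\triangle Q_z)}{\mu(Q_x\cup Q_z)},\qquad\rho(x,z)=\frac{F^*(x\wedge z)}{(F^*(x)F^*(z))^{1/2}}.$$

Balls refer to $d$, the Jaccard pseudometric on $\mathcal X$.

**LEMMA 4.1.** *There is $r_0=r_0(p,\kappa)>0$ such that the following hold for all $x\in\mathcal X$ and $0<a\le r\le r_0$.*

*(i) There are Borel sets $Q^-\subseteq Q^+$ with $\mu(Q^+\setminus Q^-)\le CrF^*(x)$ such that $Q^-\subseteq Q_z\subseteq Q^+$ whenever $d(x,z)\le r$.*

*(ii) A ball of radius $r$ is a union of at most $C(r/a)^p$ sets of diameter at most $a$.*

*(iii) For $0<u\le1$, the set $\{z:\rho(x,z)\ge u\}$ is covered by $Cu^{-C}$ balls of radius $r_0/2$.*

**Proof.** If $d(x,z)\le r\le1/2$, then $\mu(Q_x\triangle Q_z)\le2rF^*(x)$. Let $w$ be the coordinatewise infimum of these $z$. Treating one coordinate at a time gives $F^*(w)\ge(1-2pr)F^*(x)$. Hence $F^*(z)\le(1+C_1r)F^*(w)$ for small $r$. Part (i) follows from (1.2) with

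$$Q^-=Q_w,\qquad Q^+=\{v:F^*(v\vee w)\le(1+C_1r)F^*(w)\}.$$

Cut each axis into $L$ intervals carrying equal parts of the mass of $Q^+\setminus Q^-$. Two points of the ball in the same box are at distance at most $Cr/L$. This proves (ii).

If $\rho(x,z)\ge u$, then $\log F^*$ has total variation at most $2\log(1/u)$ along the segments from $x$ to $x\wedge z$ to $z$. So $z$ is reached in at most $2+4r_0^{-1}\log(1/u)$ steps of length at most $r_0/2$. By (ii) and induction, the points reachable in $i$ steps are covered by $C^i$ balls of radius $r_0/2$. ■

**LEMMA 4.2.** *Let $Z_1,\dots,Z_n$ be independent with any common law $P$ on $R^{p+1}$. For a Borel set $D$ put*

$$\Omega(D)=\sup_z\big|\#\{i:Z_i\in D,\ Z_i\le z\}-nP(Z_1\in D,\ Z_1\le z)\big|.$$

*Then $Ee^{u\Omega(D)}\le C\exp(Cu^2nP(D))$ for $0\le u\le1$.*

**Proof.** Kiefer and Wolfowitz (1958) proved that $N^{1/2}$ times the multivariate Kolmogorov distance of a sample of size $N$ exceeds $v$ with probability at most $Ce^{-cv^2}$. Apply this conditionally on the number $N$ of points in $D$. The remaining part of $\Omega(D)$ is at most $|N-nP(D)|$. The Cauchy–Schwarz inequality and the binomial moment generating function complete the proof. ■

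We now construct the cells. Put $\epsilon=2\gamma$ and

$$a=\lambda^{-2-4\epsilon},\quad g=\lambda^{-2+\epsilon},\quad h=\lambda^{-2+2\epsilon},\quad\eta=\lambda^{-\epsilon},\quad\delta=\exp(-\lambda^{\epsilon/3}).$$

In $A'=\{x\in A:k_x\ge\lambda^{4-\epsilon}\}$ choose a maximal sequence of *centers* $z_1,\dots,z_m$ at mutual distances greater than $h$. A center is *large* if $k_{z_i}\ge\lambda^4/2$. Let $m_1$ be the number of large centers.

To each center attach the sets $Q^\pm$ for the ball of radius $2h$, and put

$$k=n\mu(Q^+),\qquad\theta=4\lambda k^{-1/2}\le4\lambda^{-1+\epsilon/2},\qquad U=\bar F(Y),$$

where $\bar F(y)=P(Y\le y\mid X\in Q^+)$. Given $X\in Q^+$, the variable $U$ is uniform. So for $x$ in the ball we may use $s=\bar F(y)$ in place of $y$. For $j=(x,s,\sigma)$ with $\sigma=\pm1$, let

$$t_j=P(U\le s\mid X\le x)=s+O(h),\qquad v_j=I\{X\le x\}\big(\sigma\theta(I\{U\le s\}-t_j)-\theta^2/8\big).$$

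Let $V_j$ be the sum of $v_j$ over the sample. Then $\sigma N_x^{1/2}(F_{n,x}(y)-F_x(y))>\lambda$ if and only if

$$V_j+2\lambda^2\big((N_x/k)^{1/2}-1\big)^2>2\lambda^2.\tag{4.1}$$

We call (4.1) an *exceedance* at $j$.

Let $R\in[h,2h]$ and $\tau\in[0,h]$. Assign each $x\in A'$ to the first center within distance $R$, and discard $x$ if $|d(x,z_i)-R|\le g$ for some $i$. The resulting nonempty classes are *blocks*. Different blocks are at distance at least $g$. A *strip* is a set $[\tau+ih,\tau+(i+1)h-g]\cap[0,1]$, and a *cell* is the product of a block, a strip, and a sign. Let $\mathcal E$ be the event that some cell contains an exceedance.

By Lemma 4.1(ii), at most $C$ centers lie within $3h$ of any point. So if $R$ and $\tau$ are drawn uniformly, a given $(x,y)$ with $x\in A'$ falls outside the cells with probability at most $Cg/h$. Apply this to a point where an exceedance occurs, and to the large centers. By Fubini's theorem and Markov's inequality, we can fix $R$ and $\tau$ so that at least half of the large centers lie in blocks and

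$$P(T_n(A')>\lambda)=(1+O(\eta))P(\mathcal E)\tag{4.2}$$

holds in both the given model and the independent model.

In each cell $K$ choose a *grid*, the product of an $a$-net of the block and an $a$-net of the strip. We can do this with at most $C(h/a)^{p+1}\le\lambda^{1/16}$ points, and we use the same grids in both models. Put

$$M_K=\max_{j\text{ in the grid of }K}V_j,\qquad H_K=Ee^{M_K}.$$

A cell is *central* if its strip lies within $\lambda^{-1+\epsilon}$ of $1/2$. We write $s_K$ for the left end point of its strip.

We have $E(e^{v_j}\mid X\le x)=e^{-\chi(t_j)}$, where

$$\chi(t)=\theta^2/8+\sigma\theta t-\log(1-t+te^{\sigma\theta}).$$

By Hoeffding's lemma $\chi\ge0$, so $Ee^{v_j}\le1$. Also $\chi(1/2)=O(\theta^4)$, $\chi'(1/2)=O(\theta^3)$, and $\chi''=\theta^2(1+O(\theta))$. Hence $\chi$ has a minimum $\chi_*=O(\theta^4)$, the same for both signs, at a point $t_*=1/2+O(\theta)$. For a cell $K$ over a block $B$ define

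$$\omega_B=e^{-k\chi_*}=\exp(-O(\lambda^4/k)),\qquad\omega_K=\omega_B\exp(-8\lambda^2(s_K-t_*)^2).$$

Taylor's formula and $k_x=k(1+O(h))$ give

$$n(Ee^{v_j}-1)=\log\omega_K+O(\lambda^{-1/2})\quad\text{if }j\in K\text{ and }K\text{ is central},\tag{4.3}$$

$$Ee^{V_j}\le\exp(-c\lambda^{2\epsilon})\quad\text{if }j\in K\text{ and }K\text{ is not central}.\tag{4.4}$$

In central cells $\log\omega_K=O(\lambda^{2\epsilon})$, and therefore

$$Ee^{V_j}=(1+O(\lambda^{-1/2}))\omega_K,\qquad\omega_K/2\le H_K\le2\lambda^{1/16}\omega_K.\tag{4.5}$$

Errors will be measured against $\nu=e^{-2\lambda^2}\sum_B\omega_B$.

**LEMMA 4.3.** *We have $P(T_n(A\setminus A')>\lambda)\le\delta\nu$ and*

$$me^{-2\lambda^2}\le\lambda^C\nu.\tag{4.6}$$

**Proof.** A block contains at most $C$ centers, and $\omega_B\ge c$ if one of them is large. Hence $\nu\ge cm_1e^{-2\lambda^2}$. If $\inf_Ak_x\ge\lambda^4$ there is nothing more to prove, so let $A=\mathcal X$.

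Every $x$ with $k_x<\lambda^4$ lies below a point $x'$ with $k_{x'}=\lambda^4$. Thus $Q_x\subseteq Q^+$ for a large center with $k\le2\lambda^4$. Cut each axis into $\lceil\lambda^9\rceil$ intervals carrying equal parts of the mass of this $Q^+$. This divides all such $x$ into at most $\lambda^Cm_1$ classes. For each class there are disjoint sets $G,G'$ with

$$G\subseteq Q_x\subseteq G\cup G',\qquad n\mu(G')\le2p\lambda^{-5}.$$

A class contains at most one center, which proves (4.6).

Consider a class containing a point with $k_x<\lambda^{4-\epsilon}$. Let $N$ and $L$ count the inputs in $G$ and $G'$. A standardized deviation larger than $\lambda$ requires $N+L>\lambda^2$. If $n\mu(G)\le1$, this has probability at most $e^{-3\lambda^2}$.

Otherwise, apart from an event of probability $2e^{-3\lambda^2}$, we have $L\le\lambda^2/4$ and $N\le2\lambda^{4-\epsilon}$. Then $N\mu(G')/\mu(G)\le1$. A deviation larger than $\lambda$ now forces $N\ge3\lambda^2/4$, and it forces the standardized Kolmogorov distance of the outputs in $G$ to exceed

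$$\xi=\lambda-(L+1)N^{-1/2}\ge\lambda/2.$$

By Reeve (2024, Cor. 2), this has conditional probability at most

$$2\exp(-2\xi^2-4\xi^4/(9N))\le2\exp(-2\lambda^2+5(L+1)-c\lambda^\epsilon).$$

Because $Ee^{5L}\le C$, summing over the classes proves the lemma. ■

Let $P_j$ and $E_j$ refer to the model in which each observation has density $e^{v_j}/Ee^{v_j}=1+O(\theta)$ with respect to its original law.

**LEMMA 4.4.** *The probability of an exceedance in a noncentral cell, or in a central cell with $M_K\le2\lambda^2-\eta$, is at most $\delta\nu$.*

**Proof.** Fix a grid point $j=(x,s,\sigma)$. Let $l=(x',s',\sigma)$ range over the points of its cell with $d(x,x')\le a$ and $|s-s'|\le a$, and put

$$\Delta_j=\sup_l\Big\{V_l-V_j+2\lambda^2\big((N_{x'}/k)^{1/2}-1\big)^2\Big\}.$$

We claim that

$$E_j\exp(\lambda^{2\epsilon}\Delta_j)\le C.\tag{4.7}$$

By Lemma 4.1(i), the indicators in all the $v_l$ agree with those in $v_j$ outside a set $D$ with $nP(D)\le Cak$. In particular $|t_l-t_j|\le Ca$. Writing the sums in terms of centered counts of $(X_i,U_i)$, we get

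$$|V_l-V_j|\le C\theta\,\Omega(D)+C\theta a\,\Omega(Q^+\times[0,1])+C\lambda^2a.$$

Centering the counts under $P_j$ instead changes the right side by at most $C\lambda^2a$. Because $\lambda^{4\epsilon}\theta^2ak=16$, Lemma 4.2 gives the required bound for these terms.

Next, $N_{x'}$ lies between the counts $N^\pm$ of $Q^\pm$. Under $P_j$ these are binomial with means $k(1+O(h))$. The last term of $\Delta_j$ is therefore at most

$$C\lambda^2k^{-1}\sum_\pm\big((N^\pm)^{1/2}-(E_jN^\pm)^{1/2}\big)^2+C\lambda^2h^2.$$

Chernoff's bound gives $P(|N^{1/2}-(EN)^{1/2}|>u)\le2e^{-u^2}$ for every binomial $N$. Since $\lambda^{2+2\epsilon}/k\to0$, Hölder's inequality yields (4.7).

An exceedance at one of the points $l$ implies $V_j+\Delta_j>2\lambda^2$. In a noncentral cell this has probability at most

$$e^{-2\lambda^2}Ee^{V_j}E_je^{\Delta_j}\le C\exp(-2\lambda^2-c\lambda^{2\epsilon}),$$

by (4.4). If the exceedance occurs together with $V_j\le2\lambda^2-\eta$, then $\Delta_j>\eta$. This has probability at most

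$$e^{-2\lambda^2}E_j\big(e^{\Delta_j}I\{\Delta_j>\eta\}\big)\le C\exp(-2\lambda^2-\lambda^\epsilon).$$

There are at most $\lambda^Cm$ grid points, so the lemma follows from (4.6). ■

**LEMMA 4.5.** *For every central cell and $|z-2\lambda^2|\le1$,*

$$P(M_K>z)=(1+O(\lambda^{-1/2}))\frac{e^{-z}H_K}{(8\pi)^{1/2}\lambda}.$$

**Proof.** Let $\Gamma=\{X\in Q^-,\ U\notin[s_K,s_K+h]\}$. Let $\mathcal G$ record which observations lie in $\Gamma$, together with the values of all the others. The differences $v_j-v_l$ are constant on $\Gamma$. Hence the first grid point $J$ at which $M_K$ is attained is $\mathcal G$-measurable, and

$$H_K=\sum_jEe^{V_j}P_j(J=j),\qquad P(M_K>z)=e^{-z}\sum_jEe^{V_j}E_j(I\{J=j\}\zeta_j),\tag{4.8}$$

where $\zeta_j=E_j(e^{z-V_j}I\{V_j>z\}\mid\mathcal G)$.

Under $P_j$ and given $\mathcal G$, the variable $V_j$ is a constant plus $\theta$ times a binomial variable with success probability $1/2+O(\lambda^{-1+\epsilon})$. Apart from an event of probability at most $e^{-\lambda}$, the number of trials is $k(1+O(\lambda^{-1/2}))$. The conditional variance is then $4\lambda^2(1+O(\lambda^{-1/2}))$, and $\zeta_j\le C/\lambda$.

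Expansion gives

$$E(v_je^{v_j}\mid X\le x)=\theta^2/8+O\big(\theta^2(t_j-1/2)^2+\theta^4\big),$$

so $E_jV_j=2\lambda^2+O(\lambda^{2\epsilon})$. Moreover, $E_j(v_j\mid\Gamma)=O(\theta h+\theta^2)$, and $\{X\in Q^+\}\setminus\Gamma$ has probability $O(hk/n)$. Thus the $P_j$-variance of $E_j(V_j\mid\mathcal G)$ is at most $Ck(\theta^2h+\theta^4)\le C\lambda^{2\epsilon}$.

By Chebyshev's inequality, the conditional mean is within $\lambda^{1/2}$ of $z$ except with probability $O(\lambda^{-1+2\epsilon})$. Outside the two exceptional events, the local de Moivre–Laplace theorem gives

$$\zeta_j=(1+O(\lambda^{-1/2}))(8\pi)^{-1/2}\lambda^{-1},$$

because the lattice span is $\theta$. Insert this in (4.8). By (4.5), the exceptional events contribute a relative error $O(\lambda^{-1+2\epsilon+1/16})$. ■

A central cell is *good* if

$$P(X\in Q^+\setminus Q^-,\ s_K\le U\le s_K+h)\le\lambda^{-5/2}\mu(Q^+).\tag{4.9}$$

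Over each block at most $C\lambda^{1/2+2\epsilon}$ central cells are not good. In the independent model all central cells are good. The next lemma is where the distribution of the output drops out.

**LEMMA 4.6.** *For every good cell, $H_K=(1+O(\lambda^{-\gamma}))H_K^\circ$.*

**Proof.** Let $j=(x,s,\sigma)$ and $l=(x',s',\sigma)$ be grid points with $s\le s'$. On $Q_x\triangle Q_{x'}$,

$$(v_j-v_l)^2=(1+O(\lambda^{-1+\epsilon}))\theta^2/4,$$

whatever the output is. On $Q_x\cap Q_{x'}$,

$$(v_j-v_l)^2=\theta^2(I\{s<U\le s'\}+O(h))^2.$$

Together with (4.9), this gives

$$nE(v_j-v_l)^2=4\lambda^2\frac{\mu(Q_x\triangle Q_{x'})}{\mu(Q^+)}+16\lambda^2|s-s'|+O(\lambda^{-1/2}).\tag{4.10}$$

Writing $\operatorname{osc}v=\max_{j,l}|v_j-v_l|$, we also have $nE(\operatorname{osc}v)^2\le C\lambda^{2\epsilon}$.

Put $\beta=\lambda^\epsilon$ and $\Psi(V)=(\sum_je^{\beta V_j})^{1/\beta}$. Then $\Psi(V)=(1+O(\lambda^{-\gamma}))\exp(\max_jV_j)$. For any vector $W$,

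$$\Psi(W+v)=\Psi(W)\Psi_\pi(v),\qquad\Psi_\pi(v)=\Big(\sum_j\pi_je^{\beta v_j}\Big)^{1/\beta},$$

where $\pi$ is the probability vector proportional to $e^{\beta W_j}$. If $\beta\|v\|_\infty\le1$, expansion about $\sum_j\pi_jv_j$ yields

$$\Psi_\pi(v)=\sum_j\pi_je^{v_j}+\frac{\beta-1}4\sum_{j,l}\pi_j\pi_l(v_j-v_l)^2+O\big(\beta^2\|v\|_\infty(\operatorname{osc}v)^2\big).\tag{4.11}$$

The main terms of (4.3) and (4.10) are the same in both models. Hence

$$E\Psi_\pi(v)=(1+O(\lambda^{-1/4}/n))E\Psi_\pi(v^\circ),$$

uniformly in $\pi$. Replace the $n$ summands of $V$ one at a time by independent copies of $v^\circ$, conditioning at each step on the other summands. This proves the lemma. ■

**LEMMA 4.7.** *Let $|z-2\lambda^2|\le2\eta$. Let $f$ equal 1 on $(-\infty,z]$, equal 0 on $[z+\eta,\infty)$, and be linear in between. With products over the good cells,*

$$\Big|E\prod_Kf(M_K)-\prod_KEf(M_K)\Big|\le\delta(\nu+\nu^2).$$

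*In the independent model this remains true if each cell is taken twice, with two independent sets of outputs attached to the same inputs.*

**Proof.** Let $j$ and $l$ be grid points of different good cells, with input levels $x_j$ and $x_l$. We first check that

$$nE(v_j-v_l)^2\ge c\lambda^2g=c\lambda^\epsilon.\tag{4.12}$$

If the blocks differ, assume $F^*(x_j)\ge F^*(x_l)$. Then $\mu(Q_{x_j}\setminus Q_{x_l})\ge gF^*(x_j)/2$, and on this set $v_l=0$ and $|v_j|\ge\theta_j/3$.

If the blocks agree and the signs differ, then $|v_j-v_l|\ge\theta/2$ on $\{X\in Q^-,\ U\le1/4\}$. If only the strips differ, the same inequality holds when $X\in Q^-$ and $U$ lies in the gap following the lower strip. By (4.9), this event has probability at least $g\mu(Q^+)/2$.

Finally, (4.12) holds when $v_j$ and $v_l$ use independent observations, or two independent sets of uniform outputs. In these cases the left side is at least $c\lambda^2$, by taking a conditional variance.

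For $i=1,\dots,n$ in turn, replace the $i$th observation by independent copies, one for each cell. At step $i$ let $V_j'$ be the sum of the other $n-1$ terms, and let

$$q_{jl}=P(V_j'>2\lambda^2-1,\ V_l'>2\lambda^2-1).$$

For each of those terms, $Ee^{v_j}\le1$ and $Ee^{v_l}\le1$ imply

$$Ee^{(v_j+v_l)/2}\le1-\tfrac12E(e^{v_j/2}-e^{v_l/2})^2\le1-c\lambda^\epsilon/n$$

and

$$Ee^{v_j+v_l}\le1+C\lambda^2\rho(x_j,x_l)/n.$$

Markov's inequality now gives

$$q_{jl}\le C\min\big\{\exp(-2\lambda^2-c\lambda^\epsilon),\ \exp(-4\lambda^2+C\lambda^2\rho(x_j,x_l))\big\}.\tag{4.13}$$

Adding the $i$th term changes the factor belonging to $K$ by an amount $b_K$ with

$$|b_K|\le\eta^{-1}\sum_j|v_j|I\{V_j'>2\lambda^2-1\},$$

the sum being over the grid of $K$. Expand the product to first order in the $b_K$. All factors lie in $[0,1]$, so the remainder is at most $\sum_{K\ne K'}|b_Kb_{K'}|$. The constant and linear terms have the same expectation before and after the replacement. Thus step $i$ changes the expectation by at most

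$$\frac{C\lambda^2}{n\eta^2}\sum_{j,l}\big(\rho(x_j,x_l)+\rho(\mathbf 1,x_l)\big)q_{jl},\tag{4.14}$$

where $j,l$ lie in different cells and $\mathbf1=(1,\dots,1)$. Here we used $(F^*(x_j)F^*(x_l))^{1/2}\le\rho(\mathbf1,x_l)$.

Let $u=\exp(-\lambda^{\epsilon/2})$. By Lemma 4.1, for each $j$ there are at most $\lambda^Cu^{-C}$ points $l$ for which one of the two values of $\rho$ in (4.14) exceeds $u$. Use the first bound in (4.13) for these pairs and the second for the rest. The total over all steps is at most

$$\lambda^Cu^{-C}e^{-c\lambda^\epsilon}me^{-2\lambda^2}+\lambda^Cu\,(me^{-2\lambda^2})^2.$$

The lemma follows from (4.6). ■

**Proof of Theorem 1.1.** Define

$$\Lambda=\frac{e^{-2\lambda^2}}{(8\pi)^{1/2}\lambda}\sum_{K\text{ central}}H_K^\circ.\tag{4.15}$$

We show that in both models

$$P(T_n(A)>\lambda)=(1+O(\lambda^{-\gamma}))(1-e^{-\Lambda}),\tag{4.16}$$

which implies (1.3).

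Over each block at least $c\lambda^{1-2\epsilon}$ cells satisfy $|s_K-t_*|\le1/\lambda$. So (4.5) gives $\Lambda\ge c\lambda^{-2\epsilon}\nu$. By (4.5) and Lemma 4.5, the central cells that are not good contribute at most $\lambda^{-1/4}\nu$ to $\Lambda$ and to $\sum_KP(M_K>2\lambda^2-\eta)$.

Suppose first that $\nu\le\lambda^{1/8}$. Let $M$ be the maximum of $M_K$ over the good cells. By (4.1) and Lemma 4.4,

$$P(M>2\lambda^2)\le P(\mathcal E)\le P(M>2\lambda^2-\eta)+O(\lambda^{-1/4}\nu).$$

Apply Lemma 4.7 with $z=2\lambda^2$ and with $z=2\lambda^2-2\eta$, and evaluate the factors by Lemmas 4.5 and 4.6. We obtain

$$P(\mathcal E)=1-\exp\{-(1+O(\lambda^{-\gamma}))\Lambda\}+O(\lambda^{-1/4}\nu).$$

The last term is $O(\lambda^{-1/8}\min(1,\Lambda))$. Now (4.16) follows from (4.2) and Lemma 4.3.

If $\nu>\lambda^{1/8}$, keep blocks in decreasing order of $\omega_B$ until their contribution to $\nu$ lies between $\lambda^{1/8}/2$ and $\lambda^{1/8}$. Their average weight is at least the overall average. Hence (4.6) holds for this subfamily, with $m$ its number of blocks, and so does Lemma 4.7. The preceding lower bound gives $P(T_n(A)>\lambda)\ge1-O(\lambda^{-1/8})$. This proves (4.16) in the remaining case.

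For (1.4), let $G=P(T_n^\circ(A)\le\lambda\mid X_1,\dots,X_n)$. By (4.16), $EG=e^{-\Lambda}+O(\lambda^{-\gamma})$. If $\nu>\lambda^{1/8}$, use $\operatorname{var}G\le EG$. Otherwise, $EG^2$ is the probability that the statistic is at most $\lambda$ for each of two independent sets of outputs. The second part of Lemma 4.7 gives $EG^2\le e^{-2\Lambda}+O(\lambda^{-\gamma})$. ■

## 5. PROOFS OF THEOREMS 1.2, 2.1, AND 2.2 AND PROPOSITION 3.1

**Proof of Theorem 2.1.** The inequalities in (2.1) are equivalent to

$$-c\le N_x^{1/2}\big(F_{n,x}(F_x^{-1}(t))-t\big)<c.$$

So, up to a null set, the coverage event lies between $\{T_n<c\}$ and $\{T_n\le c\}$. Almost surely, every nonempty sample peer group belongs to some $x\in\mathcal X$, as we see by increasing $x$ slightly. Thus $\hat c_n$ can be computed without knowing $\mathcal X$.

Given the inputs, $T_n^\circ$ is a maximum of at most $(n+1)^p$ standardized Kolmogorov distances. Its distribution is therefore continuous, and

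$$P(T_n^\circ>\lambda)\le2(n+1)^pe^{-2\lambda^2}.$$

Ordering the sample by its first input shows that $T_n^\circ$ is stochastically at least $\max_{k\le n}k^{1/2}D_k$. This tends to infinity by the law of the iterated logarithm.

For small $u>0$ choose $\lambda_n^\pm$ with $P(T_n^\circ\le\lambda_n^\pm)=1-\alpha\pm u$. Then $\lambda_n^\pm\to\infty$ and $\lambda_n^\pm=O((\log n)^{1/2})$, uniformly over the distributions. By (1.4),

$$P(\lambda_n^-<\hat c_n\le\lambda_n^+)\to1,$$

and by (1.3), $P(T_n\le\lambda_n^\pm)\to1-\alpha\pm u$. Both limits are uniform. Letting $u\downarrow0$ completes the proof. ■

**Proof of Theorems 1.2 and 2.2.** If $\inf_AF^*>0$, Donsker's theorem for orthants gives $T_n(A)\to T(A)$ in distribution (see Horváth et al., 2008, Lem. 4.2). Let $n\to\infty$ in (1.3), first at continuity points of the two limits and then, by right continuity, at all large $\lambda$. This proves the first part of Theorem 1.2.

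Now assume (1.5) and uniform marginals. Constants may depend on the copula. Put $u_i=\log x_i$ and $e_i(x)=\partial\log F^*(x)/\partial u_i$. The function $e_i$ is the average of the density over a face of $[0,x]$ divided by its average over $[0,x]$. It therefore extends to a positive continuous function on $[0,1]^p$ with $e_i(0)=1$. Uniformly within cubes of side $h$ in the $u$ coordinates,

$$\mu(Q_x\triangle Q_{x'})/F^*(x)=(1+o(1))\sum_ie_i(x)|u_i-u_i'|.\tag{5.1}$$

For the two sets $A$ in question, take as blocks the intersections with $A'$ of cubes of side $h-g$ in a shifted lattice of mesh $h$. They have diameter at most $Ch$, they are at least $cg$ apart, and a ball of radius $r_0$ meets at most $Ch^{-p}$ of them. Averaging over the shift gives (4.2). Moreover, the number of blocks with $k\ge\lambda^4/2$ is of the order of $m_1$. Section 4 uses no other property of the blocks, so (4.16) holds. In full cubes we use regular grids.

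We compute $H_K^\circ$ over a full cube. Let $W_1,\dots,W_{p+1}$ be independent Wiener processes. On the grid consider

$$\log\omega_K+\sum_{i=1}^{p+1}\big(2^{1/2}W_i(\tau_i)-\tau_i\big),\tag{5.2}$$

where $\tau_i=2(1\pm b)\lambda^2e_i(u_i-u_i^K)$ for $i\le p$ and $\tau_{p+1}=8\lambda^2(s-s_K)$. Here $b>0$ is small and fixed, $u^K$ is the lower corner of the cube, and $e_i$ is evaluated there.

Write (5.2) as a sum of $n$ independent identically distributed Gaussian vectors. They satisfy (4.3). By (4.10) and (5.1), their mean squared differences bound those of $v^\circ$ from above or below, according to the sign before $b$, up to $O(\lambda^{-1/2}/n)$. For arbitrary $v$ the remainder in (4.11) is $O(\beta^2\|v\|_\infty^3e^{\|v\|_\infty})$, and for these vectors its expectation is $o(1/n)$. The quadratic term in (4.11) has nonnegative coefficients. Hence the replacement argument of Lemma 4.6 places $H_K^\circ$, up to factors $1+o(1)$, between the expected exponentials of the maxima of the two fields (5.2).

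These expectations factor over the coordinates. Pickands' constant for Brownian motion is 1; that is,

$$E\max_{0\le\tau\le L}\exp(2^{1/2}W_1(\tau)-\tau)\sim L\qquad(L\to\infty),$$

and the same holds on regular grids whose mesh tends to zero (Pickands, 1969; Piterbarg, 1996). Letting $b\downarrow0$, we get

$$H_K^\circ=(1+o(1))\,\omega_K\,8\lambda^2h\,(2\lambda^2h)^p\prod_ie_i.$$

For partial cubes the right side is an upper bound. Over one block, including both signs, $8\lambda^2h\sum_K\omega_K\sim2(8\pi)^{1/2}\lambda\omega_B$. Thus a full cube contributes

$$(1+o(1))\,2(2\lambda^2)^pe^{-2\lambda^2}\omega_Bh^p\prod_ie_i\tag{5.3}$$

to (4.15). We have $\omega_B\le1$, and $\omega_B\to1$ uniformly over $k\ge\lambda^5$.

For a fixed rectangle, summing (5.3) gives a Riemann sum. Letting $n\to\infty$ and then $\lambda\to\infty$ in (4.16) proves (1.6).

Finally, let $A=\mathcal X$ and $2\lambda^2=a_n+z$. In the $u$ coordinates, the sets $\{k_x\ge\lambda^{4-\epsilon}\}$ and $\{k_x\ge\lambda^5\}$ both have volume $(1+o(1))(\log n)^p/p!$. The average of $\prod_ie_i$ over each tends to 1, and the partial cubes form a vanishing fraction. Hence

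$$\Lambda\sim2(2\lambda^2)^pe^{-2\lambda^2}(\log n)^p/p!\to e^{-z},$$

and Theorem 2.2 follows from (4.16). ■

**Proof of Proposition 3.1.** Let $\mu$ be log-concave. Fix $w$, put $\phi=F^*(w)$, and let $r$ be small in terms of $p$. Choose $\ell_i>0$ so that lowering $w_i$ alone by $\ell_i$ reduces $F^*$ by $2^pr\phi$.

Suppose that $x\ge w$ and $F^*(x)\le(1+r)\phi$. Let $S=\{i:x_i>w_i+\ell_i\}$. We send the coordinates in $S$ to infinity one at a time, and claim that the excess of $F^*$ over $\phi$ stays below a bound that doubles at each step.

Let the current point $v$ satisfy $F^*(v)\le(1+q)\phi$ with $q\le2^{p-1}r$, and let $i\in S$ be the next coordinate. Put

$$\pi_l=\mu\{z:\ w_i+(l-1)\ell_i<z_i\le w_i+l\ell_i,\ z_{i'}\le v_{i'}\text{ for }i'\ne i\}.$$

Then $\pi_0\ge2^pr\phi\ge2q\phi$ and $\pi_1\le q\phi$. Log-concavity gives $\pi_l\le\pi_1(\pi_1/\pi_0)^{l-1}\le2^{1-l}q\phi$ for $l\ge2$. The added mass is at most $\sum_{l\ge2}\pi_l\le q\phi$, proving the claim.

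Let $w^S$ equal infinity on $S$ and $w$ elsewhere. We have shown that $F^*(w^S)\le(1+2^pr)\phi$. Also $F^*(w^S-\ell)\ge F^*(w-\ell)\ge(1-p2^pr)\phi$. By log-concavity again,

$$F^*(w^S+\ell)\le F^*(w^S)^2/F^*(w^S-\ell)\le(1+Cr)\phi.$$

Now $x\le w^S+\ell$, and at most $2^p$ sets $S$ can occur. The event in (1.2) is thus covered by at most $2^p$ orthants, each of which contains $Q_w$ and exceeds it by mass at most $Cr\phi$. This proves (1.2).

The marginal probability transforms preserve all the orthants up to null sets, so (1.2) depends only on the copula. Finally, let $b^{-1}\le d\mu'/d\mu\le b$. If $\mu'(Q_{z\vee w}\setminus Q_w)\le r\mu'(Q_w)$, then $\mu(Q_{z\vee w}\setminus Q_w)\le b^2r\mu(Q_w)$. Applying (1.2) to $\mu$ and converting back gives (1.2) for $\mu'$ with the constant $b^4\kappa$. ■
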